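# Support Sharing in Group Subspace Recovery: Sharp Thresholds for Multi-Modality Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust Group Subspace Recovery (RoGSuRe) learns one sparse self-representation matrix per modality and clusters with their entrywise product, on the expectation that the matrices have a common support. We determine when they do, for a noiseless class of $n$ random points in dimension $d$ observed through $T$ independent modalities. For every positive weight $\rho$ on the $\ell_1$ term, the answer is non-monotone in $n$. If $n=d^\gamma$ with $\gamma>1$, the product graph is connected below $\gamma^*=1+(1+1/\rho)^2/(T-1)$, and almost all of its vertices are isolated above $\gamma^*$. If $n=e^{\beta d}$, the number of modalities sharing a neighbor climbs from $1$ to $T$ through $T-1$ explicit thresholds. After the last of them, one component again contains almost the whole class.

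## I. Introduction

Union of Subspaces models describe each class in a dataset by a low-dimensional subspace. Sparse Subspace Clustering (SSC) [2] finds the classes by writing every point as a sparse combination of the others. Under geometric conditions, these combinations use only points of the correct class [3]. Multi-modal extensions either couple the representations through a group norm [4] or impose one representation on all modalities [5].

The RoGSuRe method of Ghanem, Panahi, Krim and Kerekes [1] combines a group norm with an $\ell_1$ term, as in the sparse-group lasso [6]. It then retains only the links present in every modality. The theorem in [1] excludes links between classes when the $\ell_1$ term is absent, but does not address whether any links within a class survive the product. This leads to our question: *how many modalities actually use a given link?*

Two lines of earlier work are closest. The first concerns connectivity in a single modality. The SSC graph of a class can be disconnected in dimension four or more [7]. This can be repaired by merging components [8], and graphs built by thresholding correlations have clustering guarantees on random data [9]. These results do not control the intersection of several jointly optimized graphs. The second line gives sharp thresholds for multi-task support recovery [10]–[12]. There the overlap between supports is a parameter of a planted signal. In self-representation nothing is planted, and the overlap is an output of the optimizer. We know of no earlier computation of it.

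In this work, we compute the overlap for sample sizes from polynomial to exponential in the dimension. We show that more clean data can destroy the product graph, and that far more data restores it. The main step reads the support from pairwise correlations. It builds on the description of random polytopes by halfspace probabilities [13], [14] and on the leave-one-out method [15].

Section II gives the model and the theorems, Section III applies them to clustering, and Section IV concludes. The proofs are in the appendices.

## II. Support Sharing in Subspace-Based Fusion

### A. Problem Formulation

Fix $T\ge2$ and $\rho>0$. We first consider one class, and identify its subspace in each modality with $\mathbb R^d$. The observations $x_k(t)$, $k\in[n]$, $t\in[T]$, are independent and uniform on the unit sphere. Each modality thus follows the semi-random model of [3].

For $w\in\mathbb R^T$, let $N(w)=\|w\|_2+\rho\|w\|_1$. Column $j$ of the noiseless program [1, Eqn. (9)] solves

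$$
V=\min\sum_{k\ne j}N(w_{kj})\quad\text{s.t.}\quad x_j(t)=\sum_{k\ne j}w_{kj}(t)x_k(t),\quad t\in[T]. \tag{1}
$$

All our statements hold simultaneously for all minimizers. We let $d\to\infty$ with

$$
\frac{\log n}{\log d}\to\gamma\in(1,\infty],\qquad \frac{\log n}{d}\to\beta\in[0,\infty).
$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-M})$ for every $M$.

### B. Fusion of the Coefficient Matrices

**Definition 1.** The *pattern* of the pair $(k,j)$ is $A_{kj}=\{t:w_{kj}(t)\neq0\}$.

**Definition 2.** The *agreement graph* $\mathcal G_i$ joins $j$ and $k$ if $|A_{kj}|\ge i$ or $|A_{jk}|\ge i$.

In [1, Eqn. (16)], the matrices are binarized at their median and multiplied entrywise. Here most entries vanish and the median is zero, so the product graph is $\mathcal G_T$.

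Almost surely, each column has between $d$ and $Td$ nonempty patterns. In the excluded case $\rho=0$, all of them equal $[T]$. Both facts are proved in Appendix A.

### C. Theoretical Discussion

**Theorem 1.** *Let $\gamma<\infty$ and $2\le i\le T$, and put*

$$
\theta=\frac{\rho^2}{(1+\rho)^2},\qquad e_i=1-(i-1)(\gamma-1)\theta .
$$

*(a) Suppose $e_i>0$ and fix $\varepsilon>0$. Then w.o.p. each pattern of size $i$ occurs between $d^{e_i-\varepsilon}$ and $d^{e_i+\varepsilon}$ times in every column, and $\mathcal G_i$ is connected.*

*(b) If $e_i<0$, then w.h.p. all but $o(n)$ vertices of $\mathcal G_i$ are isolated.*

Each additional modality required to agree therefore multiplies the number of links by about $(d/n)^\theta$. Larger samples are governed by the following quantities.

**Definition 3.** For real $i,b>0$, let

$$
\sigma_i(b)=\sqrt{1-e^{-2b/i}},\qquad a_i(b)=\frac{\rho+i^{-1/2}}{\sigma_i(b)} .
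$$

**Theorem 2.** *For each integer $1\le i<T$, the equation $a_i(b)=a_{i+1}(b)$ has a unique positive root $\beta_i$, and $\beta_1<\dots<\beta_{T-1}$. Put $\beta_0=0$ and $\beta_T=\infty$.*

*Let $\gamma=\infty$ and fix $j$. Then w.o.p. every nonempty pattern in column $j$ has a size $i$ satisfying*

$$\beta_{i-1}\le\beta\le\beta_i .$$

*If $\beta<\beta_{T-1}$, then w.h.p. all but $o(n)$ vertices of $\mathcal G_T$ are isolated.*

**Theorem 3.** *If $\beta>\beta_{T-1}$, then w.h.p. $\mathcal G_T$ has a component with $n-o(n)$ vertices.*

For superpolynomial samples, the $T$ supports of a typical column are thus pairwise disjoint when $\beta<\beta_1$ and identical when $\beta>\beta_{T-1}$. Every intermediate degree of sharing occurs in turn.

The reason is a competition between kinds of neighbors. In a subexponential sample, correlations have Gaussian tails, and the likeliest way to be selected is to have one unusually large correlation. In an exponential sample, the bound of one on each correlation starts to matter. Several moderate correlations then become likelier than one extreme correlation.

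## III. Consequences for Multi-Modal Clustering

Consider a fixed number of classes, each sampled as above. Whenever the group subspace detection property of [1] holds, a minimizer of the full program restricts to a minimizer of (1) on each class. The theorems then describe all of its links.

Detection always holds if the class subspaces are linearly independent in each modality. In that case the coefficients from other classes represent zero, and deleting them lowers the cost.

Under detection, the product rule has three phases, with $\gamma^*=1+(1+1/\rho)^2/(T-1)$:

1. If $\gamma<\gamma^*$, its components are exactly the classes.
2. If $\gamma>\gamma^*$ and $\beta<\beta_{T-1}$, it isolates almost every point.
3. If $\beta>\beta_{T-1}$, its largest components recover all but a vanishing fraction of each class.

The second phase occurs even for mutually orthogonal subspaces. For $T=2$, Definition 3 gives

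$$e^{\beta_1}=\frac{(1+\sqrt2\rho)^2}{1+(4-2\sqrt2)\rho}.$$

**Table I. Threshold sample sizes for two modalities, to leading order in $\log n$**

| $\rho$ | Connectivity is lost | A giant component returns |
|---|---|---|
| $1/2$ | $d^{10}$ | $1.838^d$ |
| $1$ | $d^{5}$ | $2.684^d$ |
| $2$ | $d^{13/4}$ | $4.384^d$ |

More sensors bring the failure earlier. With $T=5$ and $\rho=1$, the first threshold is $n=d^2$.

## IV. Conclusion

We determined how many modalities share the links produced by group-sparse self-representation. For polynomial samples, the product rule keeps a class connected when $(T-1)(\gamma-1)\rho^2<(1+\rho)^2$, and fails under the reverse strict inequality. The results are asymptotic and concern the noiseless program with modalities that are independent within a class. Dependent modalities, sparse errors, and connectivity exactly at the thresholds are not treated.

## Appendix A: Supports and Correlations

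Constants $c,C>0$ do not depend on $d$. Put $\ell=\log(n/d)$ and $\bar\beta=\ell/(d-1)$. Write $\sigma_i=\sigma_i(\bar\beta)$, $a_i=a_i(\bar\beta)$ and $a=\min_{i\in[T]}a_i$. Then $\ell\asymp\log n$ and $a^2\le Cd/\ell$. Fix $j$ and define

$$
s_k=\big(\langle x_k(t),x_j(t)\rangle\big)_{t},\qquad Y_k=as_k,\qquad J(s)=-\tfrac12\sum_t\log(1-s_t^2).
$$

The vectors $s_k$, $k\ne j$, are independent.

*Tail estimates.* A coordinate $s$ of a uniform unit vector has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. Hence $H=-\frac{d-1}2\log(1-s^2)$ has density

$$
f(h)=\frac{2c_d}{d-1}\,\frac{e^{-h}}{\sqrt{1-e^{-2h/(d-1)}}}\ \ge\ c\,h^{-1/2}e^{-h}. \tag{2}
$$

Since $e^hf(h)$ decreases, $H$ is stochastically smaller than a standard exponential variable. Therefore

$$
\mathbb P(|s|\ge u)\le e^{-(d-1)u^2/2},\qquad
\mathbb P\big((d-1)J(s_k)\ge h\big)\le(1+h)^Te^{-h}. \tag{3}
$$

*Duality.* The dual norm $N^*$ satisfies $N^*\le\|\cdot\|_2$ and has unit ball

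$$K=\Big\{r:\sum_t(|r_t|-\rho)_+^2\le1\Big\}.$$

Writing $r_k(z)=(\langle x_k(t),z(t)\rangle)_t$, the dual of (1) is

$$
V=\max\Big\{D(z):=\sum_t\langle x_j(t),z(t)\rangle\ :\ r_k(z)\in K\ \text{ for all }k\ne j\Big\}.
$$

Any optimum $z^*$ satisfies $r_k(z^*)\in\partial N(w_{kj})$. Thus

$$
A_{kj}\ne\emptyset\ \Longrightarrow\ r_k(z^*)\in\partial K\ \text{ and }\ A_{kj}=\{t:|r_k(z^*)_t|>\rho\}. \tag{4}
$$

Almost surely any $d$ points of a modality are linearly independent, so each modality uses at least $d$ points. For those points, the primal solution determines $\langle x_k(t),z^*(t)\rangle$. Hence $z^*$ is unique.

For each fixed $z$, the condition $r_k(z)\in\partial K$ defines a null semialgebraic set of $x_k$, which has positive codimension. Imposing $Td+1$ such conditions and projecting out $z\in\mathbb R^{Td}$ leaves positive codimension. So almost surely at most $Td$ patterns in a column are nonempty.

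**Lemma 1.** *For $b>0$, the maximum of $N^*$ on $\{J\le b\}$ is $1/\min_{i\in[T]}a_i(b)$. Every maximizer has $i$ coordinates of modulus $\sigma_i(b)$ and all others zero, for some minimizing $i$.*

*Proof.* Let the maximum be $1/\alpha$, attained at $s$. We may assume $s\ge0$. A point with $N^*=1/\alpha$ and $J<b$ could be dilated, contradicting maximality. Thus $J(s)=b$, and $r=\alpha s$ minimizes $J(r/\alpha)$ on $\partial K$.

In particular, coordinates with $r_t\le\rho$ vanish. For the others, the numbers $v_t=(r_t-\rho)^2$ minimize $\sum_t\phi(v_t)$ subject to $\sum_tv_t=1$, where

$$\phi(v)=-\log\big(\alpha^2-(\rho+\sqrt v)^2\big).$$

With $r=\rho+\sqrt v$ and $g(r)=(r-\rho)(\alpha^2-r^2)/r$, we have

$$
\phi'(v)=\frac1{g(r)},\qquad \phi''(v)=-\frac{g'(r)}{2(r-\rho)g(r)^2}. \tag{5}
$$

Suppose two nonzero coordinates satisfy $r_1<r_2$. Stationarity gives $g(r_1)=g(r_2)=:g_0$. Comparing coefficients of a cubic gives

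$$r\,(g(r)-g_0)=-(r-r_1)(r-r_2)(r+r_0),\qquad r_0=r_1+r_2-\rho>0.$$

Consequently

$$
\phi''(v_1)+\phi''(v_2)=-\frac{r_2-r_1}{2g_0^2}\left[\frac{1+r_0/r_1}{r_1-\rho}-\frac{1+r_0/r_2}{r_2-\rho}\right]<0,
$$

which contradicts minimality. So if there are $i$ nonzero coordinates, they all equal $\rho+i^{-1/2}$, and $\alpha=a_i(b)$. Conversely, for each $i$, a vector with $i$ coordinates $\sigma_i(b)$ and the rest zero has $J=b$ and $N^*=1/a_i(b)$. ∎

**Lemma 2.** *W.o.p. the following holds for all $\varepsilon\in[C\log\ell/\ell,\,1/2]$. If $z$ violates at most one dual constraint and $D(z)\ge(1-\varepsilon)Ta$, then $\|z(t)-ax_j(t)\|\le C\sqrt\varepsilon\,a$ for all $t$.*

*Proof.* We use the $\varepsilon$-net theorem [16]. For a class of VC dimension $v$, a sample of size $m\ge\max(v,8/p)$ misses some set of probability at least $p$ with probability at most $2(2em/v)^v2^{-pm/2}$. Apply it to two halves of the sample. W.o.p., every halfspace of $\mathbb R^{Td}$ with probability at least $C\ell e^{-\ell}$ contains two points $x_k$ with $k\neq j$.

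Choose $i$ with $a_i=a$, and put $b_t=\|z(t)\|$. We claim that for every $A\subset[T]$ of size $i$,

$$
(\sigma_ib_t\mathbf 1_{t\in A})_t\in(1+\varepsilon)K. \tag{6}
$$

Otherwise some $w\ge0$ supported on $A$ has $N(w)=1$ and $\sigma_i\sum_tw_tb_t>1+\varepsilon$. The halfspace $\{x:\sum_tw_t\langle x(t),z(t)\rangle>1\}$ then contains every $x$ with $\langle x(t),z(t)\rangle\ge b_t\sigma_i/(1+\varepsilon)$ for all $t\in A$.

By convexity of $v\mapsto-\log(1-v)$, the correlation $\sigma_i/(1+\varepsilon)$ corresponds to $H\le(1-\varepsilon)\ell/i$. By (2), the halfspace has probability at least $c\ell^{-T/2}e^{-(1-\varepsilon)\ell}$. It therefore contains two sample points, and both violate their constraints. This proves (6).

By (6), $\sigma_ib_t\le(1+\varepsilon)(\rho+u_t)$ on $A$ for some $u\in\mathbb R^A$ with $\|u\|\le1$. Hence $\sum_Ab_t\le(1+\varepsilon)ia$, and averaging over $A$ gives

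$$
(1-\varepsilon)Ta\le D(z)\le\sum_tb_t\le(1+\varepsilon)Ta. \tag{7}
$$

It follows that every sum $\sum_Ab_t$ is at least $(1-C\varepsilon)ia$. Then $\sum_Au_t\ge\sqrt i-C\varepsilon$, so $\|u-i^{-1/2}\mathbf 1\|^2\le C\varepsilon$. This gives $b_t\le(1+C\sqrt\varepsilon)a$ for all $t$, and (7) gives the matching lower bound. Finally, again by (7),

$$\|z(t)-b_tx_j(t)\|^2=2b_t\big(b_t-\langle x_j(t),z(t)\rangle\big)\le C\varepsilon a^2.\qquad∎$$

**Lemma 3.** *Fix $s_0<1$, and condition on $x_j$ and all $s_k$. Let $b,\kappa,\varepsilon>0$ and $1\le m=o(d)$. Suppose that $\|s_k\|_\infty\le s_0$ and $N^*(bs_k)\le1+\kappa$ for all $k\neq j$, and that at most $m$ indices have $N^*(bs_k)>1$. Let $m'$ count the indices with $N^*(bs_k)>1-C_0\kappa\sqrt m$, for a suitable constant $C_0$. Then $V\ge Tb/(1+\varepsilon)$, except with conditional probability at most*

$$Ce^{-cd}+Tm'\exp\!\big(-c\varepsilon^2d/(\kappa^2m)\big).$$

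*Proof.* Write $x_k(t)=s_k(t)x_j(t)+\sqrt{1-s_k(t)^2}\,\omega_k(t)$. The $\omega_k(t)$ are independent uniform unit vectors in $x_j(t)^\perp$. Let $B=\{k:N^*(bs_k)>1\}$.

A standard Gaussian $(d-1)\times m$ matrix has least singular value at least $\sqrt{d-1}-\sqrt m-u$ with probability at least $1-2e^{-u^2/2}$ [17]. After normalizing columns, the matrices $(\omega_k(t))_{k\in B}$ all have least singular value at least $1/2$, except with probability $Ce^{-cd}$.

On this event, let $\zeta(t)\perp x_j(t)$ be the least-norm solution of

$$\langle x_k(t),\zeta(t)\rangle=-\frac{\kappa}{1+\kappa}\,bs_k(t),\qquad k\in B.$$

The right sides have modulus at most $\kappa(1+\rho)$, so $\|\zeta\|\le C_0\kappa\sqrt m$. The point $bx_j+\zeta$ satisfies the constraints in $B$ and those not counted by $m'$.

For any remaining $k$, the vectors $\omega_k(t)$ are independent of $\zeta$. By (3) in dimension $d-1$, we have $\|r_k(\zeta)\|\le\varepsilon$ except with probability $T\exp(-c\varepsilon^2d/(\kappa^2m))$. Outside these events, $(bx_j+\zeta)/(1+\varepsilon)$ is feasible and has the stated value. ∎

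**Lemma 4.** *For fixed $\varepsilon>0$, w.o.p. the following hold for all $k\ne j$.*

*(a) $A_{kj}=\emptyset$ if $N^*(Y_k)\le1-\varepsilon$, and $A_{kj}\ne\emptyset$ if $N^*(Y_k)\ge1+\varepsilon$.*

*(b) A nonempty $A_{kj}$ contains every $t$ with $|Y_k(t)|\ge\rho+\varepsilon$ and no $t$ with $|Y_k(t)|\le\rho-\varepsilon$.*

*Proof.* Fix a small $\eta>0$ and let $b=a/(1+\eta)$. If $N^*(bs_k)>1$, Lemma 1 gives

$$J(s_k)\ge(1+\eta)^2J\big(s_k/(1+\eta)\big)>(1+2\eta)\bar\beta.$$

By (3), the expected number of such $k$ is at most $de^{-\eta\ell}$ for large $d$.

If $\gamma=\infty$, there are none w.o.p., so $bx_j$ is feasible. If $\gamma<\infty$, Chernoff's inequality bounds their number w.o.p. by $m=d^{1-c}$ for some $c\in(0,1)$. In that case also $\|s_k\|_\infty\le d^{-1/2}\log d$ for all $k$ w.o.p., so Lemma 3 applies with $\kappa=\log d$ and $m'\le n$. In both cases $V\ge Ta/(1+\eta)^2$ w.o.p.

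Let $z^k$ be the dual optimum after $x_k$ is replaced by zero. Let $z^{k,t}$ be the optimum after only $x_k(t)$ is replaced by zero. Both are unique, by the argument used for $z^*$, and both are independent of $x_k(t)$. They optimize relaxations of the dual problem, so w.o.p. Lemma 2 places all of them within $C\sqrt\eta\,a$ of $ax_j$.

Let $z$ be either of them, and continue to compute $r_k$ from the original $x_k$. By (3) and $a^2\le Cd/\ell$,

$$
\mathbb P\Big(\|z-ax_j\|\le C\sqrt\eta\,a,\ \ |r_k(z)_t-Y_k(t)|>\frac{\varepsilon}{2T}\Big)\le e^{-c\varepsilon^2\ell/\eta}.
$$

Since $\ell\asymp\log n$ and $\eta$ is arbitrary, w.o.p. all these errors are at most $\varepsilon/(2T)$. The lemma now follows from four implications.

1. If $r_k(z^k)\in\operatorname{int}K$, then $z^k$ is feasible for the original dual. Hence $z^k=z^*$, and $A_{kj}=\emptyset$ by (4).
2. If $A_{kj}=\emptyset$, removing $x_k$ leaves $V$ unchanged. Hence $z^k=z^*$ and $r_k(z^k)\in K$.
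3. If $|r_k(z^{k,t})_t|\le\rho$, the formula for $K$ shows that $z^{k,t}$ is feasible for the original dual. Hence $z^{k,t}=z^*$ and $t\notin A_{kj}$.
4. If $A_{kj}\neq\emptyset$ and $t\notin A_{kj}$, removing $x_k(t)$ leaves $V$ unchanged. Hence $z^{k,t}=z^*$ and $|r_k(z^{k,t})_t|\le\rho$. ∎

The last implication also holds for $\rho=0$. Its conclusion then has probability zero, since $z^{k,t}(t)$ is independent of $x_k(t)$ and is nonzero by (4). So for $\rho=0$ every nonempty pattern equals $[T]$.

*Correlation graphs.* Let $\mu$ be the uniform measure on $(S^{d-1})^T$. Given $Q\subset(-1,1)^T$, the *$Q$-graph* joins two points when their correlation vector lies in $Q$. Every neighborhood has the same measure $p$. Let $\mathcal Mf(x)$ be the mean of $f$ over the neighborhood of $x$.

The operator $\mathcal M$ is a mixture of tensor products of spherical means. By Laplace's formula [18], the spherical mean at correlation $s$ acts on harmonics of degree $q$ by

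$$
\lambda_q(s)=\mathbb E\big(s+\sqrt{-1}\sqrt{1-s^2}\,\omega\big)^q, \tag{8}
$$

where $\omega$ is a coordinate of a uniform point of $S^{d-2}$. In particular, $|\lambda_q(s)|^2\le s^2+1/(d-1)$ for $q\ge1$.

## Appendix B: Proof of Theorem 1

When $\beta=0$, we have $a=a_1\sim(1+\rho)/\sqrt{2\bar\beta}$. The value of $H$ for $s_k(t)$ is then at least $(1-o(1))\ell\,Y_k(t)^2/(1+\rho)^2$, with asymptotic equality for bounded $Y_k(t)$.

*Upper bound.* Suppose $y\notin\operatorname{int}K$ has at least $i$ coordinates of modulus at least $\rho$. Put $u_t=(|y_t|-\rho)_+$, so that $\|u\|_2\ge1$. Then

$$\|y\|_2^2\ge i\rho^2+2\rho\|u\|_1+\|u\|_2^2\ge(1+\rho)^2+(i-1)\rho^2 .$$

On the event of Lemma 4, this applies to $y=(1+C\varepsilon)Y_k$ whenever $|A_{kj}|\ge i$. By (3), the number of such $k$ is then bounded by a binomial variable with mean at most

$$
d\exp\big(-((i-1)\theta-C\varepsilon)\ell\big). \tag{9}
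$$

For $\gamma<\infty$, this is at most $d^{e_i+C'\varepsilon}$. Chernoff's inequality gives the upper count in (a).

If $e_i<0$, the mean tends to zero for small $\varepsilon$. Failure of Lemma 4 adds only $o(1)$ to the expected count, because a column has at most $Td$ nonempty patterns. Thus $\mathcal G_i$ has $o(n)$ edges w.h.p., which proves (b).

*Lower bound.* Fix $A$ of size $i$, an element $t_0\in A$, and $\varepsilon<\rho/2$. Let $Q$ consist of those $s$ for which $y=as$ satisfies

$$
\frac{y_{t_0}}{1+\rho}\in[1+\varepsilon,1+2\varepsilon],\qquad y_t\in[\rho+\varepsilon,\rho+2\varepsilon]\ \ (t\in A\setminus\{t_0\}),\qquad |y_t|\le\frac\rho2\ \ (t\notin A).
$$

By (2), $np\ge d^{e_i-C\varepsilon}$. By Lemma 4, w.o.p. $s_k\in Q$ implies $A_{kj}=A$. Chernoff's inequality gives the lower count. Since $n$ is polynomial in $d$, both counts hold in all columns w.o.p., and $\mathcal G_i$ contains the $Q$-graph.

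*Connectivity.* Choose $\varepsilon$ and $\nu\in(0,1/3]$ with $np\ge d^{2\nu}$. On $Q$, all correlations are $O(\sqrt{\log d/d})$. By (8), $\mathcal M$ has norm at most $d^{-1/3}$ on mean-zero functions.

Choose a constant integer $L$ with $d^{\nu L}p\ge1$. Fix two vertices, and split the others into $L+1$ nearly equal groups. Start from either fixed vertex, with neighborhood $U_0$. Let $U_h$ be the union of the neighborhoods of those points of group $h$ that lie in $U_{h-1}$. We claim that w.o.p.

$$
\mu(U_h)\ge\min\{d^\nu\mu(U_{h-1}),\,2/3\},\qquad h\le L. \tag{10}
$$

Condition on $U=U_{h-1}$, where $\mu(U)\ge p$ by induction. W.o.p. at least $cn\mu(U)\ge cd^{2\nu}$ points of group $h$ lie in $U$. They are independent and uniform there, and we expose them one at a time. While the union $Z$ of their neighborhoods is below the target in (10),

$$
\mathbb E_{x\in U}\,\mathcal M\mathbf 1_Z(x)\le\mu(Z)+d^{-1/3}\sqrt{\mu(Z)/\mu(U)}\le3/4 .
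$$

By Markov's inequality, the next point adds measure at least $p/8$ with conditional probability at least $1/7$. By Chernoff's inequality, w.o.p. either the target is reached or the total measure is at least $cnp\,\mu(U)>d^\nu\mu(U)$. This proves (10).

The two sets $U_L$ therefore intersect in measure at least $1/3$. W.o.p. the last group has a point in the intersection, and that point connects the two fixed vertices. A union bound over pairs completes the proof. ∎

## Appendix C: Proof of Theorem 2

For real $x>0$, differentiation gives

$$
2x\,\frac{\partial}{\partial x}\log a_x(b)=\frac{2b/x}{e^{2b/x}-1}-\frac1{1+\rho\sqrt x}. \tag{11}
$$

The right side strictly increases in $x$ and strictly decreases in $b$. Hence the slope

$$\frac{\log a_{i+1}(b)-\log a_i(b)}{\log(i+1)-\log i}$$

strictly increases in $i$ and strictly decreases in $b$. It is positive as $b\to0$ and negative as $b\to\infty$. The roots $\beta_i$ therefore exist, are unique, and increase with $i$. Moreover, $i$ minimizes $a_i(b)$ over $[T]$ exactly when $\beta_{i-1}\le b\le\beta_i$.

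If $\beta=0$, the bound (9) still applies. Since $\ell/\log d\to\infty$, taking $i=2$ shows that w.o.p. no pattern has two or more elements.

Let $\beta>0$. By (3) and Lemma 4, w.o.p. every $k$ with $A_{kj}\neq\emptyset$ satisfies

$$J(s_k)\le\beta+\varepsilon,\qquad N^*(as_k)>1-\varepsilon.$$

Take $\varepsilon$ small and $d$ large. By compactness and Lemma 1, $Y_k$ is then as close as we wish to a vector with $i$ coordinates of modulus $\rho+i^{-1/2}$ and the rest zero, where $i$ minimizes $a_i(\beta)$. Lemma 4(b) gives $|A_{kj}|=i$.

If $\beta<\beta_{T-1}$, a column thus has no full pattern w.o.p., and it never has more than $Td$. The expected number of edges of $\mathcal G_T$ is therefore $o(n)$. ∎

## Appendix D: Proof of Theorem 3

Here $a=a_T$ for large $d$. Put $r=\rho+T^{-1/2}$ and $\sigma=\sigma_T(\beta)$. A fixed margin in Lemma 4 now certifies too few edges, so we work with a margin of order $\log d/d$.

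*Step 1: nondegeneracy.* We have $a_T(\beta)<a_{T-1}(\beta)$. The convexity in $\log x$ shown by (11) then gives $a_T(\beta)<a_{T/2}(\beta)$. With $\tau=\rho\sqrt T$, this reads

$$1+e^{-2\beta/T}<\frac{(\tau+\sqrt2)^2}{(\tau+1)^2}\le1+\frac1{1+\tau}.$$

Thus $e^{2\beta/T}-1>\tau$. In (5), with $\alpha=a_T(\beta)$, we obtain

$$rg'(r)/g(r)=\tau-2(e^{2\beta/T}-1)<0.$$

Hence $\phi''(1/T)>0$.

*Step 2: a refined tail estimate.* Near $\sigma\mathbf 1$, use the smooth coordinates $(u,\xi)$ defined by

$$as_t=(1+u)\big(\rho+\sqrt{1/T+\xi_t}\big),\qquad\sum_t\xi_t=0 .$$

Then $N^*(as)=1+u$, and the density of $(u,\xi)$ is of order $d^{T/2}e^{-(d-1)J}$. By symmetry, the $\xi$-gradient of $J$ vanishes at $\xi=0$. By Step 1, $J(u,\xi)-J(u,0)\asymp\|\xi\|^2$ in a fixed neighborhood. Also, $J(u,0)$ is convex and equals $\bar\beta+\kappa_0u+O(u^2)$, where $\kappa_0=T\sigma_T^2/(1-\sigma_T^2)\asymp1$.

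Let $|u_0|\le d^{-1/2}$. Integration over $\xi$ contributes a factor of order $d^{-(T-1)/2}$. Integration over $u\ge u_0$ contributes $d^{-1}e^{-\ell-\kappa_0du_0}$. The same holds near each of the $2^T$ sign changes of $\sigma\mathbf 1$. Outside these neighborhoods, Lemma 1 and compactness give $J\ge\beta+c$ on $\{N^*(as)\ge1+u_0\}$, so that region is negligible. Hence

$$
n\,\mathbb P\big(N^*(Y_k)\ge1+u_0\big)\asymp\sqrt d\,e^{-\kappa_0du_0}. \tag{12}
$$

The same order holds for $n\,\mathbb P(s_k\in Q(u_0))$, where

$$Q(u_0)=\{u_0\le u\le u_0+1/d,\ \|\xi\|\le d^{-1/2}\}.$$

*Step 3: the dual value.* Put $\Delta=\log d/(\kappa_0d)$. By (3), w.o.p. $J(s_k)\le2\beta$ for all $k$, so the correlations are bounded away from $\pm1$. By (12) and Markov's inequality, the hypotheses of Lemma 3 hold w.h.p. with

$$b=a,\qquad \kappa=\Delta,\qquad m=d^{0.6},\qquad m'\le\exp(d^{0.35}).$$

Taking $\varepsilon=\Delta/8$ gives $V\ge(1-\Delta/8)Ta$ w.h.p.

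Write $z^k(t)=ah_tx_j(t)+\zeta(t)$ with $\zeta(t)\perp x_j(t)$. By Lemma 2, w.h.p. for all $k$,

$$
\sum_th_t\ge(1-\Delta/8)T,\qquad |h_t-1|+\|\zeta(t)\|\le C\sqrt\Delta. \tag{13}
$$

*Step 4: certified edges.* Let $Q=Q(u_0)$, where

$$u_0=\frac{\frac12\log d-\log\log d}{\kappa_0d}\ge\frac\Delta3.$$

Then $np\asymp\log d$. For $s_k\in Q$, we have $Y_k(t)=(1+u)r+O(d^{-1/2})$ and $\sum_tY_k(t)=(1+u)Tr+O(1/d)$. Under (13),

$$
\sum_th_tY_k(t)=(1+u)r\sum_th_t+O\big(\sqrt{\Delta/d}\big)\ge Tr(1+\Delta/6).
$$

The sum $\sum_tr_k(z^k)_t$ equals this quantity plus $\sum_t\langle x_k(t),\zeta(t)\rangle$. Condition on $s_k$ and on all other points, and suppose that $z^k$ satisfies (13). By (3), the added term is below $-Tr\Delta/7$ with probability at most $Te^{-cd\Delta}\le Td^{-c'}$. Otherwise

$$\sum_tr_k(z^k)_t>Tr=N(\mathbf 1),$$

so $r_k(z^k)\notin K$ and $A_{kj}\ne\emptyset$.

Call $j$ *good* if $A_{kj}=[T]$ for all its $Q$-neighbors $k$. A union bound over $k$ costs $O(np\,d^{-c'})=o(1)$, and by Theorem 2 all nonempty patterns in column $j$ are full w.o.p. Thus $j$ is good w.h.p. By Markov's inequality, all but $o(n)$ vertices are good w.h.p.

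*Step 5: expansion.* We show that for fixed $\varepsilon>0$, w.h.p. any two disjoint sets of $m=\lceil\varepsilon n\rceil$ vertices are joined in the $Q$-graph.

The set $Q$ shrinks to $\sigma\mathbf 1$. For complex $|y|\le1$, we have $|y^q-\sigma^q|\le|y-\sigma|/(1-\sigma)$ for all $q$. By (8), $\mathcal M$ is therefore within $o(1)$ in operator norm of the operator with eigenvalues $\sigma^{q_1+\dots+q_T}$. The same is true of the operator obtained by normalizing a pair of $\sigma$-correlated standard Gaussian vectors in each modality.

For such a Gaussian pair $(G,G')$, reverse hypercontractivity [19], [20] gives $\mathbb P(G\in U,\,G'\in Z)\ge\delta^{2/(1-\sigma)}$ whenever both sets have measure at least $\delta$. So for fixed $\delta>0$ and large $d$,

$$\langle\mathbf 1_U,\mathcal M\mathbf 1_Z\rangle\ge\eta:=\tfrac12\delta^{2/(1-\sigma)}\qquad\text{whenever }\mu(U),\mu(Z)\ge\delta .$$

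In particular, $\mu(Z)\ge\delta$ implies $\mu\{\mathcal M\mathbf 1_Z<\eta\}<\delta$.

Fix disjoint index sets $S,S'$ of size $m$. Expose the points of $S$ in order, and let $Z$ be the region adjacent to none of those exposed. While $\mu(Z)\ge\delta$, each point removes measure at least $\eta p$ from $Z$, except with conditional probability at most $\delta$.

At most $1/(\eta p)=o(n)$ such removals are possible. So the final $Z$ has measure at least $\delta$ with probability at most $2^m\delta^{m/2}$. If its measure is smaller, it contains all points of $S'$ with probability at most $\delta^m$. For small $\delta$, a union bound over at most $3^n$ pairs $(S,S')$ proves the assertion.

Finally, the $Q$-graph on the good vertices is a subgraph of $\mathcal G_T$. If its largest component had fewer than $(1-4\varepsilon)n$ vertices, its components could be divided into two groups of at least $\varepsilon n$ vertices each. This contradicts Step 5. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
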